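# The worst-case convergence rate of adaptive stratification by decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaStrat estimator of Chopin, Wang and Gerber integrates a function over $[0,1]^s$ by stratifying along a greedy midpoint tree, learnt from $N=2^k$ points. Its known guarantees require strict monotonicity. We determine its worst-case convergence exponent over Lipschitz functions, for $s\ge2$, up to a factor polynomial in $s$. For every Lipschitz function of $s_0$ of the coordinates, the root mean square error is $\mathcal O(N^{-1/2-r})$ with $r=s^{-C}(2/3)^{s_0}$, where $C$ is an absolute constant. Conversely, for $s_0\ge2$, a quadratic polynomial shows that $r$ cannot exceed $(2/3)^{s_0-1}$. The positive result depends on sampling noise: on the same polynomial, the oracle tree, grown from exact variances, does not improve on the Monte Carlo rate.

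## 1 Introduction

### 1.1 General motivation

Consider the unbiased estimation of
$$I(f)=\int_{[0,1]^s}f(x)\,dx .$$
With $N$ evaluations, standard Monte Carlo has a root mean square error (RMSE) of order $N^{-1/2}$. Chopin, Wang and Gerber (2025), henceforth CWG, proposed to fit a regression tree to a preliminary sample and to draw one new point in each leaf. For a class of strictly increasing functions, they bound the RMSE of this estimator, called AdaStrat, by $\mathcal O(N^{-1/2-r})$. Their exponent $r$ is of order $1/s$ at best.

Their analysis compares the learnt tree with an oracle tree, which knows all conditional variances. They regard the oracle as a limit on what the learnt tree can achieve, and they observe that it may stall when $f$ is not monotone. This leaves two questions about the estimator that is actually run. Does it beat the Monte Carlo rate without monotonicity? If so, by how much?

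### 1.2 Two benchmarks

For Lipschitz functions the optimal exponent is $r=1/s$ (Bahvalov, 1959), and cubic stratification attains it (Haber, 1966).

A weaker benchmark is a midpoint tree whose directions are drawn uniformly at random. After $k$ splits, each side has mean squared length $(1-3/(4s))^k$; see e.g. Biau (2012). This gives, for every Lipschitz function, the exponent
$$r_{\rm rand}(s)=-\tfrac12\log_2\Big(1-\frac3{4s}\Big)\ge\frac{0.541}{s}.$$
It coincides with the exponent that CWG obtain for the oracle on linear functions.

### 1.3 Main result

Let $\mathcal L(s,s_0)$ be the set of functions on $[0,1]^s$ that depend on at most $s_0$ coordinates and satisfy $|f(x)-f(x')|\le\|x-x'\|_\infty$. Define
$$\rho(s,s_0)=\sup\Big\{r:\ \sup_{f\in\mathcal L(s,s_0)}\operatorname{RMSE}(\widehat I_{\rm AdaStrat})=\mathcal O(N^{-1/2-r})\Big\}.$$
We prove that there is an absolute constant $C$ such that, for all $s\ge2$ and $1\le s_0\le s$,
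$$s^{-C}\Big(\frac23\Big)^{s_0}\ \le\ \rho(s,s_0)\ \le\ \min\Big\{\Big(\frac23\Big)^{s_0-1},\ \frac2s\Big\}.\tag{1}$$
In particular $\rho(s,s)^{1/s}\to2/3$. So the unmodified algorithm improves polynomially on Monte Carlo for every Lipschitz function. Its worst-case exponent, however, is exponentially smaller than either benchmark.

### 1.4 Plan and notations

Section 2 recalls the algorithm. Section 3 states the three theorems that give (1). Section 4 lists some remaining questions. The proofs are in the appendix.

We write $x[j]$ for the $j$-th component of $x$. For a rectangle $R$, $|R|$ is its volume, $\mathbb E_R$ is expectation under the uniform law on $R$, and $\Delta(R)$ is the variance of $f$ under that law. Asymptotic statements refer to $N=2^k\to\infty$ with $s\ge2$ fixed.

## 2 The algorithm

### 2.1 Decision trees

Draw $X_1,\dots,X_N$ independently and uniformly in $[0,1]^s$, and let $Y_i=f(X_i)$. Let $R[j]^\pm$ be the two halves of $R$ along axis $j$. Starting from the cube, the *estimated tree* halves each rectangle along a direction that minimises
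$$\widehat\Delta(R,j)=\tfrac12\operatorname{EmpVar}\{Y_i:X_i\in R[j]^+\}+\tfrac12\operatorname{EmpVar}\{Y_i:X_i\in R[j]^-\}.$$
Here $\operatorname{EmpVar}$ is the unbiased sample variance, set to $+\infty$ for fewer than two points. Ties are broken uniformly at random, and the tree is grown to depth $k$.

The *oracle tree* uses $\frac12\Delta(R[j]^+)+\frac12\Delta(R[j]^-)$ instead. Neither tree changes when $f$ is multiplied by a non-zero constant.

### 2.2 Estimators

Each tree has $N$ leaves of volume $1/N$. Averaging $f$ over one fresh uniform point per leaf gives $\widehat I_{\rm AdaStrat}$ or $\widehat I_{\rm oracle}$. Both are unbiased given the tree, so
$$N\operatorname{RMSE}(\widehat I)^2=\mathbb E\sum_{\text{leaves }R}|R|\,\Delta(R).\tag{2}$$
Refining a partition never increases the sum in (2).

## 3 Convergence study

### 3.1 Relation to the existing literature

The closest result is Theorem 3 of CWG, for increasing functions whose slopes are bounded above and below. (We read their two-sided hypothesis along coordinate lines. As printed, it would make $f$ injective.) They prove no lower bound for the estimated tree. Recursive bisection for integration goes back at least to Press and Farrar (1990). Implementations of that method offer a "dither" option, because integrands centred in the cube are known to be awkward for it.

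Guarantees for greedy regression trees usually assume additivity (Scornet, Biau and Vert, 2015; Klusowski and Tian, 2024) or sufficient impurity decrease (Chi et al., 2022; Mazumder and Wang, 2023; Xu, Cai and Tan, 2026). Under these conditions the population criterion makes progress, and sampling noise is an error to be controlled. Without them the population rule can stall (Biau, Devroye and Lugosi, 2008). That happens in our setting, so we must show that the noise itself produces useful splits.

Tan, Klusowski and Balasubramanian (2024) prove lower bounds for greedy trees on high-dimensional binary features. Like them, we treat the path to a query point as a stochastic process. The short proof of Theorem 2 adapts their idea of coupling this path with a symmetric one. We know of no earlier counterpart of Theorems 1 and 3.

### 3.2 Lower bounds

**Theorem 1.** *Let $2\le s_0\le s$, and let $f\in\mathcal C^1([0,1]^s)$ depend only on the first $s_0$ coordinates. Assume that, for each $j\le s_0$, $f$ is invariant under $x[j]\mapsto1-x[j]$, and $\partial_jf(x)\ne0$ whenever $x[j]\ne1/2$. Then, for some $c>0$ and all large $N$,*
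$$\operatorname{RMSE}(\widehat I_{\rm oracle})\ge cN^{-1/2},\qquad \operatorname{RMSE}(\widehat I_{\rm AdaStrat})\ge\frac{c}{(\log N)^2}\,N^{-1/2-(2/3)^{s_0-1}}.$$

**Example 1.** The paraboloid $q(x)=\sum_{j\le s_0}(x[j]-1/2)^2$ and the Gaussian peak $e^{-q}$ satisfy these assumptions, so extra smoothness does not help. Take $s_0=s$. On these functions AdaStrat is polynomially slower than Haber's estimator when $s\ge5$, and polynomially slower than a tree with random directions when $s\ge8$.

The ratio $2/3$ arises as follows. By symmetry, a direction shows no signal until it has been split once. From then on it beats all unsplit directions, for as long as its side length is well above the noise level $n^{-1/2}$, where $n$ is the number of points in the rectangle. Starting from $2^H$ points, this lasts for about $t$ steps or more, where $2^{-t}=2^{-(H-t)/2}$, that is, $t=H/3$. Each direction thus uses up a third of the depth left by its predecessors.

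The next result shows that irrelevant coordinates also have a cost. Hence the factor $s^{-C}$ in (1) cannot be replaced by a constant.

**Theorem 2.** *For each $N=2^k$ there is $f\in\mathcal L(s,1)$ such that $\operatorname{RMSE}(\widehat I_{\rm AdaStrat})\ge\frac1{20}N^{-1/2-2/s}$.*

### 3.3 Estimated trees without monotonicity

Our main theorem says that no Lipschitz function is much worse than the bound of Theorem 1.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $s\ge2$ and $1\le s_0\le s$,*
$$\sup_{f\in\mathcal L(s,s_0)}\operatorname{RMSE}(\widehat I_{\rm AdaStrat})=\mathcal O(N^{-1/2-r}),\qquad r=s^{-C}(2/3)^{s_0}.$$

On the functions of Theorem 1, the estimated tree therefore converges polynomially faster than its oracle. The oracle rate is not a lower bound for the actual procedure.

The proof controls the splits that are wasted on directions whose signal has fallen below the noise. Three things make this delicate. The same sample is used at every depth. The law of $f$ within a rectangle may be very skewed. The noise in a useful direction may also be correlated with the outcome of the previous split. We show that, at most steps, a small change in the noise turns a wasted split into a useful one while preserving all earlier decisions. Wasted splits are then few, and a counting argument recovers the ratio $2/3$.

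## 4 Discussion and future work

Inequality (1) fixes the exponential order of the worst-case exponent. The correct power of $s$ remains open, and we have not tried to optimise $C$. Our results concern midpoint splits and do not cover the variant with general cut-points that CWG suggest for arbitrary $N$. They are also asymptotic, so they are compatible with the gains that CWG observe at moderate sample sizes.

## Proofs

### An expansion of the criterion

Fix $u\in[0,1)^s$. A *cell* is a product of half-open dyadic intervals that contains $u$ and has volume at least $1/N$. There are at most $(k+1)^s$ cells. If a cell has side lengths $2^{-\ell_j}$, its *depth* is $\sum_j\ell_j$ and its *height* is $h=k-\sum_j\ell_j$. We put $n=N|R|=2^h$. The *path* is the sequence of nodes of the tree that contain $u$.

On a cell $R$, let $\epsilon_j$ equal $1$ on the half along axis $j$ that contains $u$, and $-1$ on the other half. For a bounded function $g$ on $R$, let
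$$\nu_R(g)=n^{-1/2}\sum_{X_i\in R}g(X_i)-n^{1/2}\,\mathbb E_Rg .$$
If $n\ge k^2$, Bernstein's inequality gives
$$\mathbb P\big(|\nu_R(g)|>k\|g\|_\infty\big)\le2e^{-k^2/4}.\tag{3}$$
When $\Delta(R)>0$, put $y=(f-\mathbb E_Rf)/\Delta(R)^{1/2}$ and define
$$a_j=\sqrt n\,\mathbb E_R[\epsilon_jy],\qquad b_j=\sqrt n\,\mathbb E_R[\epsilon_jy^2],$$
$$\widehat D_j=\nu_R(\epsilon_j),\qquad\widehat Z_j=\nu_R(\epsilon_jy),\qquad\widehat W_j=\nu_R(\epsilon_j(y^2-1)).$$

**Lemma 1.** *There are absolute constants $c_0,C>0$ with the following property. Suppose that $|y|\le M$ on $R$ and $\theta:=kM^2/\sqrt n\le c_0$. Outside an event of probability at most $12se^{-k^2/4}$, minimising $\widehat\Delta(R,j)$ is equivalent to maximising a score $\widehat T_j$ such that, for all $j$,*
$$\big|\widehat T_j-(a_j+\widehat Z_j)^2-(b_j+\widehat W_j)\widehat D_j\big|\le C\theta\,(a_j^2+k|b_j|+k^2M^2),$$
*and $|\widehat D_j|\le k$, $|\widehat Z_j|\le kM$, $|\widehat W_j|\le kM^2$.*

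*Proof.* Note that $M\ge1$. Apply (3) to $1$, $y$, $y^2-1$ and to their products with each $\epsilon_j$. Let $\hat y$ be the sample mean of $y$ in $R$, and $\hat v$ the sample mean of $(y-\hat y)^2$. Fix $j$, drop it from the notation, and let $n^\pm$ be the numbers of points in $\{\epsilon=\pm1\}$. Then $\hat y=\mathcal O(\theta)$, $\hat v=1+\mathcal O(\theta)$, and both $n^\pm$ and $n^\pm-1$ equal $\frac n2(1+\mathcal O(\theta))$.

Summing over the sample points in $R$, put $S=\sum\epsilon(y-\hat y)$ and $Q=\sum\epsilon\{(y-\hat y)^2-\hat v\}$. On $\{\epsilon=\pm1\}$, the sum of $y-\hat y$ is $\pm S/2$ and the sum of its squares is $n^\pm\hat v\pm Q/2$. Hence
$$\frac{\widehat\Delta(R,j)}{\Delta(R)}=\hat v+\frac{\hat v}2\sum_\pm\frac1{n^\pm-1}-\frac{Q\,(n^+-n^-)}{4(n^+-1)(n^--1)}-\frac{S^2}8\sum_\pm\frac1{n^\pm(n^\pm-1)}.$$
Set $\widehat T_j=(n+2)\hat v-n\widehat\Delta(R,j)/\Delta(R)$. Since $n^+-n^-=\sqrt n\,\widehat D$,
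$$\widehat T_j=(1+\mathcal O(\theta))\frac{S^2}n+(1+\mathcal O(\theta))\frac{Q\widehat D}{\sqrt n}+\mathcal O(\theta).$$
It remains to substitute
$$S/\sqrt n=a+\widehat Z-\hat y\widehat D,\qquad Q/\sqrt n=b+\widehat W-2\hat y(a+\widehat Z)+(1+\hat y^2-\hat v)\widehat D.\qquad\square$$

### Proof of Theorem 1

In this proof, constants may depend on $f$ and $s$. Take $u\in[0,1/4)^s$. Call a direction $j\le s_0$ *closed* in a cell if $\ell_j=0$, and *open* otherwise.

Suppose that $j$ is closed. The variance of $f$ along $x[j]$ is a positive continuous function of the other coordinates, so $\Delta(R)\ge c$. By symmetry, $a_j=b_j=0$.

Suppose that $j$ is open. The $j$-th side of $R$ is then $[0,1/2)$ or a subset of $[0,1/4)$. The derivative $\partial_jf$ has constant sign on $\{x[j]<1/2\}$ and is bounded away from zero on $\{x[j]\le3/8\}$. Translating one half of $R$ onto the other gives
$$\Delta(R)^{1/2}\ge|\mathbb E_R[\epsilon_jf]|\ge c\,2^{-\ell_j}.\tag{4}$$

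The oracle maximises $(\mathbb E_R[\epsilon_jf])^2$. Once a direction is open, it therefore never opens another. Since $s_0\ge2$, the leaf containing $u$ has a closed direction. Integrating over $u$ in (2) gives the first claim.

Now consider the estimated tree, and a cell with a closed direction. There $|y|\le C$, and every open $j$ satisfies
$$|a_j|\ge c\sqrt n\,2^{-\ell_j},\qquad |b_j|\le C\sqrt n\,2^{-\ell_j}.$$
Let $K$ be a large constant. For large $k$, with probability at least $1/2$, the conclusion of Lemma 1 holds in all such cells with $\sqrt n\ge Kk$. Work on this event. If some open $j$ has $\sqrt n\,2^{-\ell_j}\ge Kk$, then $\widehat T_j\ge a_j^2/2\ge cK^2k^2$. Closed directions have scores at most $Ck^2$, with $c$ and $C$ independent of $K$. So no closed direction is chosen in that cell.

Let $H_1>H_2>\cdots$ be the heights of the cells at which the path opens a direction. At height $H_{p+1}$, the direction opened at height $H_p$ has $\ell_j\le H_p-H_{p+1}$. Therefore
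$$\tfrac12H_{p+1}-(H_p-H_{p+1})\le\log_2(Kk).$$
If all $s_0$ directions get opened, iterating from $H_1\le k$ gives
$$H_{s_0}\le(2/3)^{s_0-1}k+2\log_2(Kk).$$
The last direction opened has $\ell_j\le H_{s_0}$ in the leaf. By (4), the leaf then satisfies $\Delta(R)\ge ck^{-4}N^{-2(2/3)^{s_0-1}}$. If some direction stays closed, the leaf satisfies $\Delta(R)\ge c$. Integrating over $u$ in (2) completes the proof. $\square$

### Proof of Theorem 2

Let $m=\lceil2k/s\rceil$ and $f(x)=\operatorname{dist}(x[1],2^{-m}\mathbb Z)$. Form $X_i'$ from $X_i$ by redrawing all binary digits of $X_i[1]$ after the $m$-th. Then $X_i'$ is uniform and independent of $Y_i$.

Grow a second tree from the pairs $(X_i',Y_i)$, with the same tie-breaking variables. The two trees take the same decision in every rectangle with $\ell_1<m$.

Let $u$ be uniform. By symmetry among the coordinates, the leaf of the second tree that contains $u$ has $\mathbb E\ell_1=k/s$. So it has $\ell_1<m$ with probability at least $1/2$. In that case it is also a leaf of the first tree, and $\Delta(R)=4^{-m}/48$. Thus (2) is at least $4^{-m}/96\ge N^{-4/s}/384$. $\square$

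### Proof of Theorem 3

From now on, $C$ denotes absolute constants that may change from line to line. Put
$$m=\lfloor k\,s^{-C_0}(2/3)^{s_0}\rfloor,\qquad\eta=2^{-m},\qquad\sigma=\eta^{1/20},\qquad\kappa=4s^2m.$$
The large absolute constant $C_0$ is chosen at the end, and no constant $C$ depends on it. We take $k$ large in terms of $s$ and $C_0$. The symbol $\lesssim$ hides a power of $k$ that depends only on $s$. Such a factor is eventually smaller than any fixed positive power of $1/\eta$. All estimates are uniform in $u$ and in $f\in\mathcal L(s,s_0)$. We may assume that $f$ depends only on the first $s_0$ coordinates.

#### Step 1: reduction to a survival probability

Call a function *coarse* if it is constant on the dyadic cubes of side $\eta$. Let $\bar f$ be the coarse function obtained by averaging $f$ over these cubes, so that $|f-\bar f|\le\eta$. In a cell of height $h$, direction $j$ is

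- *long* if $\ell_j<m$;
- *short* if $\ell_j\ge m$;
- *spent* if it is short and either $j>s_0$ or $\ell_j\ge h/2+m$.

The sign $\epsilon_j$ of a long direction is coarse. Under $\mathbb E_R$, the signs of the short directions are independent of each other and of all coarse functions. Halving a short direction does not change the law of any coarse function.

Call a dyadic rectangle *active* if $\bar f$ has variance at least $\sigma^2$ on it. An active cell has a long direction. On an active cell, let $z$ be $\bar f$ standardised to mean $0$ and variance $1$. Since $f$ has oscillation at most $1$ and $\Delta(R)^{1/2}\ge\sigma/2$,
$$|z|\le1/\sigma,\qquad|y|\le2/\sigma,\qquad|y-z|+|y^2-z^2|\le C\eta\sigma^{-3}.\tag{5}$$
The Lipschitz condition gives
$$|a_j|\le\sqrt n\,2^{-\ell_j}/\sigma,\qquad|b_j|\le2\sqrt n\,2^{-\ell_j}/\sigma^2.\tag{6}$$
Also $a_j=b_j=0$ for $j>s_0$. Hence $|a_j|,|b_j|\le1$ whenever $j$ is spent.

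Let $\mathcal W$ be the set of depths $t$ with $2m\le t<k-10m$. A path *survives* if all its cells with depth in $\mathcal W$ are active. We shall prove that
$$\mathbb P(\text{the path of the estimated tree survives})\lesssim\eta^{1/4}.\tag{7}$$

This implies the theorem. The maximal inactive nodes of the tree are disjoint, and each has $\Delta(R)\le(\sigma+\eta)^2$. So the leaves contained in them contribute at most $(\sigma+\eta)^2$ to (2). The other leaves have $\Delta(R)\le1$, and their expected total volume is bounded by (7). Thus (2) is $\mathcal O(\eta^{1/10})$, as required.

#### Step 2: Gaussian scores

We use two published results.

**Proposition 1** (Yurinskii's coupling; Pollard, 2002, Chapter 10, Theorem 10). *Let $\zeta_1,\dots,\zeta_N$ be independent centred random vectors in $\mathbb R^d$ with finite third moments. Let $\delta>0$ and $\beta=d\,\delta^{-3}\sum_i\mathbb E\|\zeta_i\|^3$. On an extension of the probability space, there is a centred Gaussian vector $\Gamma$ with the covariance of $\sum_i\zeta_i$ such that*
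$$\mathbb P\Big(\Big\|\sum_i\zeta_i-\Gamma\Big\|>3\delta\Big)\le C\beta\,(1+|\log\beta|/d).$$

**Proposition 2** (Carbery and Wright, 2001, Theorem 8). *If $P$ is a polynomial of degree at most two in a Gaussian vector and $\|P\|_2>0$, then $\mathbb P(|P|\le\delta\|P\|_2)\le C\delta^{1/2}$ for all $\delta>0$.*

Let $B$ be Gaussian white noise on $L^2([0,1]^s)$, and put $B_R(g)=B(|R|^{-1/2}g\mathbf 1_R)$. In an active cell, define
$$D_j=B_R(\epsilon_j),\qquad Z_j=B_R(\epsilon_jz),\qquad W_j=B_R(\epsilon_j(z^2-1)),$$
$$T_j=(a_j+Z_j)^2+(b_j+W_j)D_j.$$

**Lemma 2.** *The sample and $B$ can be coupled so that the following holds outside an event of probability $\lesssim\eta^{1/4}$. In every active cell with depth in $\mathcal W$, for every short $j$ and every $i\ne j$, the differences $\widehat T_i-\widehat T_j$ and $T_i-T_j$ are non-zero and have the same sign.*

*Proof.* These cells satisfy $n\ge\eta^{-10}$ and $|R|\le\eta^2$. Consider the vector of all $\nu_R(g)$, where $R$ ranges over these cells and $g$ over the functions $\epsilon_jz^p$, $p=0,1,2$. It is a sum of $N$ independent centred vectors $\zeta_i$ of dimension $d\lesssim1$, and
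$$\sum_i\mathbb E\|\zeta_i\|^3\le8d^{3/2}\sigma^{-6}\eta^5.$$
Apply Proposition 1 with $\delta=\eta$. The Gaussian vector can be realised with entries $B_R(g)-|R|^{1/2}\mathbb E_R[g]\,B(1)$, and here $|\mathbb E_Rg|\le1$. Apply also (3) to $\epsilon_j(y^p-z^p)$, using (5). Outside an event of probability $\lesssim\eta$, every triple $(\widehat D_j,\widehat Z_j,\widehat W_j)$ is then at distance $\lesssim\eta\sigma^{-3}$ from $(D_j,Z_j,W_j)$.

Lemma 1 applies with $M=2/\sigma$ and $\theta\lesssim\eta^4$. After removing its exceptional events, every direction $l$ satisfies
$$|\widehat T_l-T_l|\lesssim\eta\sigma^{-5}(1+|a_l|+|b_l|)+\theta a_l^2.\tag{8}$$

The variable $D_l$ is independent of $(Z_l,W_l)$, so $\mathbb ET_l=a_l^2+1$ and $\operatorname{var}T_l\ge2+4a_l^2+b_l^2$. Since $j$ is short, $T_i$ and $T_j$ are independent. Hence
$$\|T_i-T_j\|_2^2\ge(a_i^2-a_j^2)^2+1+a_i^2+b_i^2+a_j^2+b_j^2.$$
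By (6), $\theta a_j^2\lesssim\eta\sigma^{-3}|a_j|$. Moreover $\theta a_i^2\le\theta a_j^2+\theta|a_i^2-a_j^2|$. As $\eta\sigma^{-5}=\eta^{3/4}$, the errors (8) for $i$ and $j$ add up to at most $\eta^{1/2}\|T_i-T_j\|_2$. Proposition 2 and a union bound finish the proof. $\square$

#### Step 3: the Gaussian path

Define nested cells $R_0,R_1,\dots$, starting from the cube and using auxiliary randomness independent of everything else. The first $2m$ directions are drawn uniformly. At depth $t\in\mathcal W$, stop if $R_t$ is inactive. Otherwise take *step* $t$, as follows.

- If a short direction $j$ has a score $T_j$ strictly above all others, split along $j$. This is a *short step*, and it is a *spent step* if $j$ is spent.
- If not, split along a long direction drawn uniformly. This is a *long step*.

There are at most $sm$ long steps. Suppose that the conclusion of Lemma 2 holds and that the true path survives. The auxiliary draws then reproduce it with probability at least $s^{-(s+2)m}$. Since $s^{(s+2)m}e^{-\kappa}\le\eta$, (7) will follow from
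$$\mathbb P(\text{the Gaussian path survives})\lesssim e^{-\kappa}.\tag{9}$$

Let $\mathcal V(R)$ be the space of $L^2$ functions whose restriction to $R$ has the form $\varphi_0+\sum_{j\text{ short}}\epsilon_j\varphi_j$, with all $\varphi_j$ coarse. These spaces increase along any path. The scores in $R$ are determined by the restriction of $B$ to $\mathcal V(R)$.

Let $\mathcal F_t$ be generated by $R_0,\dots,R_t$ and the restriction of $B$ to $\mathcal V(R_t)$, and keep it constant after the path stops. The event that $R_0,\dots,R_t$ take given values depends only on the auxiliary draws and on the corresponding restriction. So, given $\mathcal F_t$, $B$ is still white noise on $\mathcal V(R_t)^\perp$. The type of step $t$, and its direction if it is short, are $\mathcal F_t$-measurable.

In an active cell $R=R_t$, let $i$ be the smallest long direction and $\epsilon=\epsilon_i$. Consider the space
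$$\mathcal Q=\operatorname{span}\{1,z,z^2,\epsilon,\epsilon z,\epsilon z^2\},\qquad\langle g,g'\rangle=\mathbb E_R[gg'].$$
A short step changes neither this Euclidean space nor the set of short directions, and it keeps the cell active. Define *states* $G_{t,0}\in\mathcal Q$ and, for short $j$, $G_{t,j}\in\mathcal Q$ by
$$\langle G_{t,0},\varphi\rangle=B_R(\varphi),\qquad\langle G_{t,j},\varphi\rangle=B_R(\epsilon_j\varphi)\qquad(\varphi\in\mathcal Q).$$
With
$$\Phi_{a,b}(g)=(a+\langle g,z\rangle)^2+(b+\langle g,z^2-1\rangle)\langle g,1\rangle,$$
we have $T_j=\Phi_{a_j,b_j}(G_{t,j})$ for short $j$, and $T_i=\Phi_{a_i,b_i}(\epsilon G_{t,0})$.

If step $t$ is short with direction $j$, then $\mathbf 1_{R_{t+1}}=\mathbf 1_{R_t}(1+\epsilon_j)/2$. Therefore
$$G_{t+1,0}=\frac{G_{t,0}+G_{t,j}}{\sqrt2},\qquad G_{t+1,j}=\xi_{t,j},\qquad G_{t+1,l}=\frac{G_{t,l}+\xi_{t,l}}{\sqrt2}\quad(l\ne j\text{ short}).\tag{10}$$
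Here $\xi_{t,l}$ represents $\varphi\mapsto B_{R_t}(\epsilon_j\epsilon_l\varphi)$, while $\xi_{t,j}$ involves the next binary digit of $x[j]$. The underlying function spaces are orthogonal to each other and to $\mathcal V(R_t)$. Given $\mathcal F_t$, the vectors $\xi_{t,l}$, including $\xi_{t,j}$, are thus independent standard Gaussian vectors in $\mathcal Q$.

#### Step 4: the states are usually small

Put $V_t=\|G_{t,0}\|+8\max_{j\text{ short}}\|G_{t,j}\|$.

**Lemma 3.** *There is $\Lambda$ with $1\le\Lambda\le C\sqrt{\log s}$ such that the following holds for each $H\ge s^Cm$. With probability at least $1-2e^{-\kappa}$, at most $H/(6s)$ short steps at heights $\le H$ have $V_t>\Lambda$.*

*Proof.* Consider only steps at heights $\le H$. Let $\Xi_t=\max_l\|\xi_{t,l}\|$ if step $t$ is short, and $\Xi_t=0$ otherwise. Since $\dim\mathcal Q\le6$, we can choose $\Lambda_0=C\sqrt{\log s}\ge1$ so that
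$$\mathbb E\big[e^{(\Xi_t-\Lambda_0)_+}\mid\mathcal F_t\big]\le1+\frac1{1000s}.$$
By Markov's inequality, with probability at least $1-e^{-\kappa}$,
$$\sum_t(\Xi_t-\Lambda_0)_+\le\frac H{1000s}+\kappa.\tag{11}$$

At a short step, (10) gives $V_{t+1}\le0.8V_t+8\Xi_t$, and hence
$$(V_{t+1}-40\Lambda_0)_+\le0.8\,(V_t-40\Lambda_0)_++8\,(\Xi_t-\Lambda_0)_+.$$
Let $\mathcal S$ be the set of first times of the maximal runs of short steps, so that $|\mathcal S|\le sm+1$. Take $\Lambda=41\Lambda_0$. Summing over each run shows that the number of short steps with $V_t>\Lambda$ is at most
$$5\sum_{t\in\mathcal S}V_t+40\sum_t(\Xi_t-\Lambda_0)_+.\tag{12}$$

To bound the first sum, fix an orthonormal basis of $\mathcal Q$ in each active cell, and put $\epsilon_0=1$. Then $V_t\le9\sqrt6\,B(g_t)$ for one of the unit vectors
$$g_t=\pm|R_t|^{-1/2}\mathbf 1_{R_t}\epsilon_j\psi,$$
where $\psi$ is a basis element and $j$ is $0$ or short. The function $g_t^2$ is coarse on $R_t$, so every short step from time $t$ on halves its integral over the current cell. By Cauchy–Schwarz, the vectors attached to the $p$-th and $q$-th elements of $\mathcal S$ have inner product at most $2^{-|p-q|/2}$ in modulus. So, for any fixed sequence of cells and any fixed choice of vectors, $B(\sum_{t\in\mathcal S}g_t)$ has variance at most $6(sm+1)$.

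The number of such choices is at most $(k+1)^s(Cs^2)^H\le s^{CH}$. If $H\ge\kappa$, a Gaussian union bound therefore gives
$$\sum_{t\in\mathcal S}V_t\le C\sqrt{smH\log s}$$
with probability at least $1-e^{-\kappa}$. Together with (11), this bounds (12) by $H/(6s)$ when $H\ge s^Cm$. $\square$

#### Step 5: spent steps are rare

By (10), the winning state at one step enters the long score at the next. We need to move that state so that it still wins and the long score becomes large. The following deterministic lemma does this uniformly over the joint law of $z$ and $\epsilon$. Write
$$\lambda=\|z^2\|\ge1,\qquad\gamma_1=\langle\epsilon,z\rangle,\qquad\gamma_2=\langle\epsilon,z^2\rangle\in[-1,1].$$

**Lemma 4.** *There is an absolute constant $K$ with the following property. Let $a,b,a',b'\in\mathbb R$. Suppose that $|\gamma_1|\le1/10$, and that either $|\gamma_2|\le1/2$ or $|b|\ge K$. Then there is $\varphi\in\mathcal Q$ with $\|\varphi\|\le K$ such that, for all $e,e'\in\mathcal Q$ of norm at most $2$,*
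$$\Phi_{a',b'}(\varphi+e)\ge\Phi_{a',b'}(e'),\qquad\Phi_{a,b}(\epsilon\varphi+e)>12\lambda.$$

*Proof.* Put $w=z^2-1$, so that $\|w\|^2=\lambda^2-1$, and let $\operatorname{sgn}0=1$. For the first inequality it suffices to show
$$\Phi_{a',b'}(\varphi+e)\ge(|a'|+2)^2+2|b'|+4\lambda.\tag{13}$$

*Case $\lambda\ge1000$.* The functions $1$ and $\epsilon$ are orthonormal. Their orthogonal complement in $\mathcal Q$ has dimension at most $4$. The projections of $z$, $w/\lambda$ and $\epsilon w/\lambda$ on it have squared norms at least $1/2$. With positive probability, a standard Gaussian vector in this complement has norm at most $4$ and inner products of modulus at least $1/10$ with all three. So there is $\varphi_0\perp1,\epsilon$ with
$$\|\varphi_0\|\le40,\qquad\operatorname{sgn}(a')\langle\varphi_0,z\rangle\ge1,\qquad|\langle\varphi_0,w\rangle|\ge\lambda,\qquad|\langle\varphi_0,\epsilon w\rangle|\ge\lambda.$$
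For $\tau\in\{20,40,60\}$, consider
$$p'=b'+\tau\langle\varphi_0,w\rangle,\qquad p=b+\tau\langle\varphi_0,\epsilon w\rangle.$$
Each has modulus below $10\lambda$ for at most one $\tau$. Choose $\tau$ with $|p|,|p'|\ge10\lambda$. Then $|b'|\le|p'|+2400\lambda\le241|p'|$. Set
$$\varphi=\tau\varphi_0+1000\operatorname{sgn}(p')+5\operatorname{sgn}(p)\,\epsilon.$$

For $g=\varphi+e$, we have $|a'+\langle g,z\rangle|\ge|a'|+17$. Also $b'+\langle g,w\rangle$ is within $3\lambda$ of $p'$, and $\langle g,1\rangle$ is within $2$ of $1000\operatorname{sgn}(p')$. The product of these two numbers is at least $698|p'|\ge2|b'|+4\lambda$. This proves (13).

For $g=\epsilon\varphi+e$, the number $b+\langle g,w\rangle$ is within $3\lambda$ of $p$, and $\langle g,1\rangle$ is within $2$ of $5\operatorname{sgn}(p)$. Hence $\Phi_{a,b}(g)\ge21\lambda$.

*Case $\lambda<1000$.* Let $L\ge4$ be a large absolute constant. If $|\gamma_2|\le1/2$, the Gram matrix of $1,z,\epsilon,\epsilon z$ has eigenvalues at least $0.4$, by diagonal dominance. So there is $\varphi$ with $\|\varphi\|\le CL$ and
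$$\langle\varphi,1\rangle=4\operatorname{sgn}b',\quad\langle\varphi,z\rangle=L\operatorname{sgn}a',\quad\langle\varphi,\epsilon\rangle=4\operatorname{sgn}b,\quad\langle\varphi,\epsilon z\rangle=L\operatorname{sgn}a.$$
If $|\gamma_2|>1/2$, impose only the first three conditions, whose Gram matrix does not involve $\gamma_2$. In both situations,
$$\Phi_{a',b'}(\varphi+e)\ge(|a'|+L-2)^2+2|b'|-CL.$$
Moreover $\Phi_{a,b}(\epsilon\varphi+e)$ is at least $(L-2)^2-CL$ in the first situation, and at least $2|b|-CL$ in the second. Choose $L$ large, and then $K$ large. $\square$

Let $A_t$ be the event that steps $t-2$ and $t-1$ are short, step $t$ is spent, and $V_{t-2},V_{t-1},V_t\le\Lambda$. Let $A_t'$ be the event that step $t$ is long. These events are disjoint and belong to $\mathcal F_t$.

**Lemma 5.** *For an absolute constant $C_1$, $\ \mathbb P(A_t\mid\mathcal F_{t-2})\le s^{C_1}\,\mathbb P(A_t'\mid\mathcal F_{t-2})$.*

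*Proof.* Condition on $\mathcal F_{t-2}$. We may assume that $t\in\mathcal W$, that step $t-2$ is short, and that $V_{t-2}\le\Lambda$. Then $R_{t-1}$, $G_{t-1,0}$ and all long scores in $R_{t-1}$ are known, because $\varphi\mathbf 1_{R_{t-1}}\in\mathcal V(R_{t-2})$ for every coarse $\varphi$.

Fix a short direction $j$, and let $R'$ be the cell obtained by halving $R_{t-1}$ along $j$. States and scores in $R'$ are defined whether or not the path goes there. Condition further on $G_{t-1,l}$ for all short $l\ne j$, and on the states of all short directions in $R'$. By (10) and the orthogonality noted after it, these are independent of $g:=G_{t-1,j}$. So $g$ remains Gaussian, with a mean of norm at most $\Lambda$ and covariance $\mathrm{Id}$ or $\mathrm{Id}/2$.

All scores in $R_{t-1}$ except that of $j$ are now fixed, and so are all short scores in $R'$. The score of $j$ in $R_{t-1}$ and the score of the long direction $i$ in $R'$ are, respectively,
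$$\Phi_{a',b'}(g)\qquad\text{and}\qquad\Phi_{a,b}\big(\epsilon(G_{t-1,0}+g)/\sqrt2\big),\tag{14}$$
where $(a',b')=(a_j,b_j)$ in $R_{t-1}$ and $(a,b)=(a_i,b_i)$ in $R'$.

Suppose that $A_t\cap\{R_t=R'\}$ has positive conditional probability. Then $\|G_{t-1,0}\|\le\Lambda$, and some value $g=g_0$ with $\|g_0\|\le\Lambda$ makes $j$ win in $R_{t-1}$. On that event a spent direction wins in $R'$, so every score in $R'$ is at most
$$(1+\Lambda)^2+(1+\lambda\Lambda)\Lambda\le6\lambda\Lambda^2.\tag{15}$$
In particular, the fixed short scores in $R'$ obey (15).

We check the hypotheses of Lemma 4. In $R'$ we have $|b|\le\sqrt n$ and $\lambda\le1/\sigma\le\sqrt n$. On the event above, the state $G_{t,0}$ has norm at most $\Lambda$ and the score of $i$ obeys (15). This forces $(|a|-\Lambda)_+^2\le8\Lambda^2\sqrt n$. By (5), $a/\sqrt n=\gamma_1+o(1)$ and $b/\sqrt n=\gamma_2+o(1)$, while $n\ge\eta^{-10}$. So for large $k$ we have $|\gamma_1|\le1/10$, and $|b|\ge K\Lambda$ if $|\gamma_2|>1/2$.

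Apply Lemma 4 with parameters $(\sqrt2a/\Lambda,\sqrt2b/\Lambda,a'/\Lambda,b'/\Lambda)$, and use the identity $\Phi_{ca,cb}(cg)=c^2\Phi_{a,b}(g)$. Whenever $\|g-\Lambda\varphi\|\le\Lambda$, the first score in (14) is at least $\Phi_{a',b'}(g_0)$, so $j$ still wins. The second score exceeds $6\lambda\Lambda^2$, so step $t$ is long. This ball has conditional probability at least $e^{-C\Lambda^2}\ge s^{-C_1}$.

Thus, under the conditioning, the probability of $A_t\cap\{R_t=R'\}$ is always at most $s^{C_1}$ times that of $A_t'\cap\{R_t=R'\}$. Integrate out the extra conditioning and sum over $j$. $\square$

By Lemma 5,
$$\mathbb E\Big[\exp\Big(\frac{\mathbf 1_{A_t}}{4s^{C_1}}-\mathbf 1_{A_t'}\Big)\,\Big|\,\mathcal F_{t-2}\Big]\le1+\frac{\mathbb P(A_t\mid\mathcal F_{t-2})}{2s^{C_1}}-\frac{\mathbb P(A_t'\mid\mathcal F_{t-2})}2\le1.$$
Iterate this bound separately over even and odd $t$, and recall that there are at most $sm$ long steps. By Markov's inequality, with probability at least $1-2e^{-\kappa}$, at most $8s^{C_1}(sm+\kappa)$ of the events $A_t$ occur.

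Now consider a spent step $t$ at height $\le H$ for which $A_t$ fails. Unless it is one of the first two steps at such heights, one of the steps $t-2,t-1,t$ is long, or is short with $V>\Lambda$. Apply Lemma 3 to every integer $H$ with $s^Cm\le H\le k$. Outside an event of probability at most $2(k+1)e^{-\kappa}$, we obtain
$$\#\{\text{spent steps at heights}\le H\}\le s^Cm+\frac H{2s}\qquad\text{for all }H\le k.\tag{16}$$
For $H<s^Cm$ this bound is trivial.

#### Step 6: counting the steps

It remains to show that a Gaussian path that satisfies (16) cannot survive. Suppose that it does.

For each direction $j\le s_0$, record the height of the last step along $j$ that is not spent, or record $k$ if there is none. Sort these numbers as $H_1\le\dots\le H_{s_0}$, and put $H_{s_0+1}=k$. By the definition of a spent direction, the direction attached to $H_q$ has at most $H_q/2+m+1$ steps that are not spent. A direction $j>s_0$ has at most $m$.

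Fix $p\le s_0+1$. Since the path survives, it takes at least $H_p-12m-1$ steps at heights below $H_p$. Each of them is spent, or is along a direction $j>s_0$, or is along the direction attached to some $H_q$ with $q<p$. By (16), for an absolute constant $C_2$,
$$\Big(1-\frac1{2s}\Big)H_p\le S_p:=s^{C_2}m+\frac12\sum_{q<p}H_q.$$
Hence $H_p\le(1+1/s)S_p$, and
$$S_{p+1}=S_p+\frac{H_p}2\le\frac32\Big(1+\frac1{3s}\Big)S_p.$$
It follows that
$$k=H_{s_0+1}\le3\,(3/2)^{s_0}s^{C_2}m\le3\,s^{C_2-C_0}\,k.$$
This is impossible when $C_0\ge C_2+2$. Thus (9) holds, and with it (7) and the theorem. $\square$
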